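# SURVIVABLE NETWORK DESIGN: THE WORST-CASE PRICE OF NODE PROTECTION BY SIMPLE p-CYCLES IS LOGARITHMIC

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, up to a constant factor, how much more capacity p-cycles may need than global rerouting when a network must survive the failure of any single node or link. Cycles are simple, flows and slacks are fractional, and the capacity of a link serves both directions. If a network on $n$ nodes survives these failures by global rerouting, then every no-failure routing in it can be protected by p-cycles after multiplying the capacity of each link by $O(\log n)$. The cycles can be found in expected polynomial time. Conversely, there are series–parallel networks of maximum degree three in which $\Omega(\log n)$ times the total capacity is necessary. This holds for every choice of routing, even if a cycle may protect path segments of any length. The upper bound rests on an approximate analogue, for pairs of consecutive links, of Seymour's theorem on sums of circuits.

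**Keywords:** Column generation, cycle covers, node failures, p-cycles, survivable network design.

## 1. Introduction

In this paper we study the capacity needed to protect a telecommunication network against node failures. We are given an undirected graph $G=(N,E)$ with $n$ nodes and demands between pairs of nodes. Capacity must be installed on the links so that the demands can be carried after the loss of any one link or node. Demands that begin or end at a failed node are exempt.

The least capacity is needed under *global restoration*, which computes a new routing for each failure. Much faster recovery is offered by the *p-cycles* of Grover and Stamatelakis [7]. Here spare capacity is connected into cycles in advance, and disrupted flow is switched onto them. Rajan and Atamtürk [14] optimize the no-failure flows jointly with fractional *slacks* on directed p-cycles. For link failures, their experiments give capacities close to those of global restoration. They conclude by suggesting that the method be adapted to node failures.

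Several ways of protecting nodes with cycles have been proposed. They include node-encircling p-cycles [18], flow p-cycles [17], failure-independent path-protecting p-cycles [11], and the protection of two-hop segments by ordinary p-cycles [12]. The evidence for their efficiency is computational. For instance, Jaumard, Li, and Rocha [9] find that protecting nodes takes only slightly more spare capacity than protecting links. Installing separate cycles for each node failure gives an overhead of $O(n)$ over global restoration. We know of no better general guarantee, and of no unbounded lower bound on total capacity.

More is known for links. Chekuri et al. [2] give constant-factor approximations for reserving local backup capacity, without requiring it to form cycles. Seymour [16] proves that a nonnegative vector on the links is a nonnegative combination of cycles if and only if no link carries more than half the weight of a cut. This condition is preserved by coordinatewise maxima. Hence, if each link has its own packing of protecting cycles within given capacities, one packing protects all links within the same capacities. At a node, however, a cycle must join the correct *pair* of neighbors, and this argument does not apply. The closest construction for nodes that we know is that of Parter and Yogev [13]. It connects the neighbors of each node by a separate tree avoiding that node. It concerns uncapacitated graphs, and its congestion depends on the diameter.

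We show that, for simple cycles and fractional slacks, the worst-case overhead of node protection is $\Theta(\log n)$. The upper bound holds link by link and for any prescribed no-failure routing. It uses only the simplest recovery rule, in which flow travels the other way around a ring through the failed node. The lower bound allows any routing and any scheme that repairs each piece of disrupted flow along one simple cycle. In the networks that attain it, p-cycles protect all *links* within the capacities used for global restoration. Thus adding node protection to a p-cycle design can multiply its cost by $\Omega(\log n)$. The constant in our upper bound is very large, so the result identifies the growth rate and not a practical provisioning rule.

**Outline.** In Section 2 we describe the models, state the results, and reduce the upper bound to a theorem on merging cycle packings. In Section 3 we prove that theorem by solving a pricing problem approximately. In Section 4 we construct the worst-case networks. Section 5 lists open questions.

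## 2. Node restoration

The graph $G$ is simple, all data are rational, and all paths and cycles are simple. A link $e=[ij]$ of capacity $y_e$ can carry $y_e$ units on each of the arcs $(ij)$ and $(ji)$. Commodity $k$ has demand $d_k>0$, and $\mathcal P_k$ is the set of paths from its origin to its destination. A unit of capacity on $e$ costs $h_e\ge0$. There are no routing costs and no preinstalled capacities. For a vector $y$ and a set $F$ of links we write $y(F)=\sum_{e\in F}y_e$. The set of links leaving a node set $S$ is $\delta(S)$.

### 2.1 Global restoration

We call $y$ *globally restorable* if the demands can be routed fractionally within $y$ in $G$, in $G-e$ for every link $e$, and in $G-v$ for every node $v$. In the last case the commodities with an end at $v$ are omitted. The routings in different scenarios are unrelated. With arc-flow variables, these conditions form a linear system of polynomial size.

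### 2.2 Routing of flows and slacks with node protection

Let $x_P\ge0$ be the no-failure flow on path $P$, and let $z_c\ge0$ be the slack on a directed cycle $c$ of at least three arcs. We write $x_{ij}$ for the total flow on arc $(ij)$, and $x_{ivj}$ for the total flow on paths that use both $(iv)$ and $(vj)$. The totals $z_{ij}$ and $z_{ivj}$ are defined in the same way. The model (RFS–N) minimizes $h\cdot y$ subject to

$$\sum_{P\in\mathcal P_k}x_P=d_k\qquad\text{for every commodity }k,\tag{1}$$

$$x_{ij}\le z_{ji}\qquad\text{for every arc }(ij),\tag{2}$$

$$x_{ivj}\le z_{jvi}\qquad\text{for every two-link path }i,v,j,\tag{3}$$

$$x_{ij}+z_{ij}\le y_{[ij]}\qquad\text{for every arc }(ij).\tag{4}$$

Capacities may be continuous or integer. Constraints (1), (2), and (4) form the model of [14], without its credit for chords. Constraints (3) protect the nodes. When $v$ fails, flow that would have passed through $i,v,j$ is placed on cycles containing $j,v,i$, and it follows them from $i$ to $j$. A cycle passes through $v$ only once, so its slack suffices. In particular, every feasible $y$ is globally restorable.

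**Theorem 1** *There is an absolute integer constant $\kappa$ with the following property. Let $y$ be globally restorable, and let $x$ be any no-failure routing within $y$. Then there are fractional slacks $z$ such that $x$, $z$, and the capacities $\kappa\lceil\log_2 n\rceil\,y$ satisfy (1)–(4). Given $y$ and the paths of $x$, such slacks can be found in expected polynomial time.*

The multiplier is an integer. Hence, for both continuous and integer capacities, the optimum of (RFS–N) is $O(\log n)$ times that of global restoration. For continuous capacities, applying the theorem to an optimal globally restorable $y$ gives a randomized $O(\log n)$-approximation algorithm for (RFS–N).

### 2.3 Segment protection

For the lower bound we allow more freedom. Call a solution of (1) and (4) *segment protected* if the following holds for every node $v$. The flow on each path $P$ with $v$ in its interior can be divided into parts. Each part is carried along one directed cycle, avoiding $v$, from a node of $P$ before $v$ to a node of $P$ after $v$. The parts assigned to a cycle $c$ put a total of at most $z_c$ on each arc of $c$.

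The cycle need not contain $v$, and it may repair several paths at once. An undirected p-cycle counts as two opposite directed cycles. The definition therefore includes (RFS–N) and, when their cycles are simple, the schemes of [11, 12, 17, 18].

**Theorem 2** *For every integer $L\ge3$ there is a series–parallel network of maximum degree three on $n=(L+3)2^L-2$ nodes, with integer demands and an integer capacity vector $y$, such that:*

*(i) $y$ is globally restorable;*

*(ii) $y$ admits flows and slacks satisfying (1), (2), and (4);*

*(iii) every segment-protected design has total capacity at least $\frac L{16}\,y(E)\ge\frac{\log_2 n}{32}\,y(E)$.*

### 2.4 Merging cycle packings

A *transition* at $v$ is a pair of distinct links incident with $v$. An undirected cycle has one transition at each of its nodes, and we write $\tau\in C$ if $\tau$ is a transition of $C$. The following theorem is the core of the paper.

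**Theorem 3** *Let $G$ have $m\ge1$ links and capacities $y\ge0$. For each node $v$, let $\lambda^v$ be a nonnegative weighting of undirected cycles through $v$ such that $\sum_{C\ni e}\lambda^v_C\le y_e$ for every link $e$. For a transition $\tau$ at $v$, put $r_\tau=\sum_{C\ni\tau}\lambda^v_C$. Then there is a nonnegative weighting $z$ of the cycles such that*

$$\sum_{C\ni\tau}z_C\ge r_\tau\quad\text{for all }\tau,\qquad\qquad\sum_{C\ni e}z_C\le\alpha y_e\quad\text{for all }e,\tag{5}$$

*where $\alpha=O(\log 2m)$. If the weightings $\lambda^v$ are listed explicitly, $z$ can be found in expected polynomial time.*

PROOF OF THEOREM 1: Subdivide every link by a new node, so that link failures become node failures. For each node $v$ of the subdivided graph, compute a path routing $x^v$ for the failure of $v$.

Let $P$ be a path of $x$ for commodity $k$ that passes through $a,v,b$. Let $P'$ be a path of $x^v$ for the same commodity. The graph $(P-v)\cup P'$ is connected and avoids $v$, so it contains an $a$–$b$ path. Together with $a,v,b$, this path forms a cycle. Give it weight $x_Px^v_{P'}/d_k$ in $\lambda^v$, and sum over all such pairs $P,P'$.

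Then $r_\tau$ equals the flow of $x$ through $\tau$, counted in both directions. The load of $\lambda^v$ on a link is at most the two-way load of $x+x^v$, hence at most $4y_e$. Apply Theorem 3 with capacities $4y$, and install slack $z_C$ on both orientations of each cycle $C$. The transitions at the new nodes give (2), and those at the original nodes give (3). Constraints (4) hold with capacities $(1+4\alpha)y$, and $\alpha=O(\log n)$. ◇

By Theorem 2, the order of $\alpha$ in Theorem 3 cannot be improved.

## 3. A column generation approach

System (5) has exponentially many variables, and exact pricing of p-cycles is $\mathcal{NP}$-hard already in the model of [14]. We show that an improving cycle can nevertheless be found whenever the dual prices exceed the value of the capacity by a logarithmic factor. In this section graphs may have parallel links, and two parallel links form a cycle.

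### 3.1 Pricing of cycle variables

We use two propositions, each of which loses only a constant factor. Let $U$ be a set of nodes, called *terminals*. Suppose each $v\in U$ has a probability distribution $\mu_v$ on cycles through $v$. A transition at $v$ is *acceptable* if it has positive probability under $\mu_v$. A subgraph *serves* $v$ if it contains a cycle with an acceptable transition at $v$. A vector $q\ge0$ *dominates* the distributions if $\Pr_{C\sim\mu_v}[e\in C]\le q_e$ for all $v\in U$ and all links $e$.

**Proposition 1** *If $q$ dominates the distributions and $h\ge0$, then a subgraph $H$ that serves every terminal and has $h(H)\le480\,h\cdot q$ can be found in polynomial time.*

An *even subgraph* is a set of links in which every node has even degree. It decomposes into link-disjoint cycles.

**Proposition 2** *Suppose each $v\in U$ has one prescribed transition $\tau_v$, which lies on a cycle of a graph $H$. One can sample in polynomial time an even subgraph $F$ of $H$ such that, for each $v\in U$, the links of $F$ at $v$ are exactly those of $\tau_v$ with probability at least $\gamma=2^{-154}$.*

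PROOF OF THEOREM 3: Put $\beta=960/\gamma$ and $\alpha=\lceil2\beta(1+\ln2m)\rceil$. For prices $\pi$ on the transitions, let $\pi(C)=\sum_{\tau\in C}\pi_\tau$. By Farkas' lemma, (5) is feasible if and only if the system

$$\pi,h\ge0,\qquad\pi\cdot r-\alpha\,h\cdot y\ge1,\qquad\pi(C)\le h(C)\ \text{ for every cycle }C\tag{6}$$

is infeasible. Given $\pi,h\ge0$ with $\pi\cdot r>\alpha\,h\cdot y$, we find a cycle with $\pi(C)>h(C)$.

For each $v$, sort the cycles of $\lambda^v$ by decreasing price of their transition at $v$. Represent them, in this order, by consecutive intervals of lengths $\lambda^v_C$, starting at $0$ and closed on the right. Let $\theta_v(t)$ be the price at position $t>0$, and let it be $0$ beyond the last interval. With $\Theta(t)=\sum_v\theta_v(t)$ we have $\int_0^\infty\Theta(t)\,dt=\pi\cdot r$. Define

$$q_e(t)=\begin{cases}2\min\{1,\,y_e/t\}&\text{if }t<2my_e,\\0&\text{otherwise.}\end{cases}$$

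Then $\int_0^\infty q_e(t)\,dt=2(1+\ln2m)\,y_e$. Consequently some $t$ satisfies

$$\Theta(t)>\beta\,h\cdot q(t).\tag{7}$$

Since $q(t)$ is nonincreasing, we can find such a $t$ among the right ends of the intervals.

Let $U=\{v:\theta_v(t)>0\}$. For $v\in U$, the cycles whose transition at $v$ has price at least $\theta_v(t)$ have $\lambda^v$-weight at least $t$. Discard those that use a link with $y_e\le t/(2m)$. This removes weight at most $t/2$. Normalize the rest to a distribution $\mu_v$. These distributions are dominated by $q(t)$.

Proposition 1 gives a subgraph $H$ with $h(H)\le480\,h\cdot q(t)$. For each $v\in U$, some transition $\tau_v$ of price at least $\theta_v(t)$ lies on a cycle of $H$. Sample $F$ by Proposition 2, and let $\Phi$ be the sum of $\theta_v(t)$ over the terminals $v$ at which $F$ has exactly the links of $\tau_v$. We have $0\le\Phi\le\Theta(t)$ and $\mathbf E\,\Phi\ge\gamma\,\Theta(t)$. By (7), with probability at least $\gamma/2$,

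$$\Phi\ge\gamma\,\Theta(t)/2>480\,h\cdot q(t)\ge h(F).$$

Decompose $F$ into cycles. Each transition counted in $\Phi$ lies on one of them, because its node has degree two in $F$. Hence one of the cycles has $\pi(C)>h(C)$, and (6) is infeasible.

Repeating the sampling until it succeeds gives a separation routine for (6) that runs in expected polynomial time. We now argue as Carr and Vempala [1] do. The ellipsoid method [6] produces polynomially many cycles whose constraints already make (6) infeasible. By Farkas' lemma, (5) has a solution supported on these cycles, and linear programming finds it. ◇

### 3.2 Selecting a subgraph

We prove Proposition 1 with the help of two known results.

**Steiner trees** [5]. If every cut separating two nodes of $U$ has $q$-capacity at least $1$, then a tree containing $U$ of cost at most $2\,h\cdot q$ can be found in polynomial time.

**Locking theorem** (Karzanov and Lomonosov [10]; see also [3, 8]). Let $R$ be a node set in a graph whose other nodes have even degree, and let $\mathcal A$ be a laminar family of subsets of $R$. There is a family of link-disjoint paths, each joining two distinct nodes of $R$, with the following property. For every $A\in\mathcal A$, the number of paths with exactly one end in $A$ equals $\min\{|\delta(S)|:S\cap R=A\}$.

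We first treat terminals that are well connected to each other.

**Lemma 1** *Suppose that $q$ dominates the distributions and that every cut separating two terminals has $q$-capacity at least $1$. Then a connected subgraph that serves every terminal and costs at most $40\,h\cdot q$ can be found in polynomial time.*

PROOF: *Step 1: a tree.* Buy a tree $T$ containing $U$, at cost at most $2\,h\cdot q$. Wherever a non-tree link meets a terminal, subdivide it and add the piece at the terminal to $T$ with cost zero. Now every terminal is isolated in the graph $G^\circ$ of non-tree links. Root $T$ anywhere, and let $T_u$ be the node set of the subtree at $u$.

Choose a multiple $D$ of $4$ such that all $Dq_e$ are even integers and all $D\mu_v$ are integral. Replace each link $e$ of $G^\circ$ by $Dq_e$ parallel copies of cost $h_e$. The total cost of $G^\circ$ is then at most $\Gamma=D\,h\cdot q$. By domination, each $\mu_v$ is represented by $D$ cycles, the *cycles of $v$*, no two of which share a link of $G^\circ$.

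*Step 2: jumpers.* Apply the locking theorem to $G^\circ$, with $R$ the node set of $T$ and $\mathcal A=\{T_u:u\in R\}$. Call the resulting paths *jumpers*. In the rest of this proof, cuts are taken in $G^\circ$.

Let $S_u$ be the inclusionwise minimal minimizer of $|\delta(S)|$ subject to $S\cap R=T_u$. By submodularity of cuts, $T_u\subseteq T_{u'}$ implies $S_u\subseteq S_{u'}$. By posimodularity, disjoint subtrees have disjoint sets $S_u$. The jumpers with exactly one end in $T_u$ use up all of $\delta(S_u)$. Therefore:

> Every link of $\delta(S_u)$ lies on a jumper. A jumper crosses $\delta(S_u)$ once if it has exactly one end in $T_u$, and otherwise not at all.

Fix a terminal $v$. The sets $S_u$ for the children $u$ of $v$ are its *child sets*. The rest of $S_v$ is its *zone*. A link of $G^\circ$ *belongs to* $v$ if both its ends lie in $S_v$, but not in the same child set. A jumper is *local* to $v$ if its ends lie below two different children of $v$. Each link belongs to at most one terminal, and each jumper is local to at most one terminal.

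An *exit* of $v$ is a jumper with exactly one end in $T_v$. A *gate* of $v$ is a link of an exit that crosses the boundary of $S_v$ or of a child set. The displayed property has three consequences. Each exit has at most two gates. Every link of $\delta(S_v)$ is a gate. Every link of $G^\circ$ that leaves a child set is a gate or lies on a local jumper.

*Step 3: leads and stops.* Let $C$ be a cycle of $v$. The ends $a,b$ of the path $C-v$ are neighbors of $v$ in $T$. To serve $v$, it suffices to connect $a$ to $b$ without using $v$. Since $T-T_v$ is connected, it also suffices to connect each of them to $T-T_v$. If an end is the parent of $v$, it is already there.

From each end that is a child of $v$, follow $C-v$ until just before the first gate. Call this subpath a *stretch*. If there is no gate, take all of $C-v$ as a single stretch. A stretch stays in $S_v$, and it enters and leaves child sets only by links of $G^\circ$.

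The *lead* of a stretch consists of its links that belong to $v$, together with the local jumpers on which it enters or leaves child sets. By induction along the stretch, the lead and $T-v$ connect its starting node to every zone node it visits. They also connect it to $T_u$ for every child set $S_u$ it visits.

The stretches of $v$ share no link of $G^\circ$. A local jumper has at most two links on the boundaries of child sets, so it is added to at most two leads. Hence all leads of all terminals together cost at most $3\Gamma$.

If $C$ has no gate, then its lead and $T-v$ connect $a$ to $b$. Otherwise each stretch of $C$ ends at a node of the exit containing the next gate. We call this a *stop* on that exit. The stop is *outer* if it is in the zone of $v$, and *inner* if it is in a child set $S_u$. In the latter case the gate lies in $\delta(S_u)$, so the exit has an end in $T_u$.

A gate lies on at most one cycle of $v$. If both stretches of that cycle stop at the gate, they stop at different ends of it. Thus each exit carries at most two outer stops of $v$ and at most one inner stop of $v$. It remains to connect the stretches that stop to $T-T_v$.

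*Step 4: outer stops.* Fix a jumper $\ell$ and one of its ends $s$. Let $v_1,\dots,v_g$ be the terminals above $s$ that have an outer stop on $\ell$, listed from the bottom up. The jumper crosses each $\delta(S_{v_j})$ once, and the zone of $v_{j+1}$ is disjoint from $S_{v_j}$. So, starting from $s$, the outer stops of $v_j$ precede those of $v_{j+1}$.

To an outer stop of $v_g$, assign the rest of $\ell$, which ends in $T-T_{v_g}$. To an outer stop of $v_j$ with $j<g$, assign the piece of $\ell$ leading to the first outer stop of $v_{j+1}$, and also the lead of that stop.

The stretch of the latter stop starts in a child set of $v_{j+1}$ and ends in the zone of $v_{j+1}$. Consider the last time it leaves a child set. It does so on a jumper local to $v_{j+1}$, so its lead connects the stop to both ends of that jumper. At least one of these ends lies outside $T_{v_j}$. All assigned links lie in $G^\circ$ and therefore avoid $v_j$. This gives the required connection.

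For fixed $(\ell,s)$, each link of $\ell$ lies in at most two pieces. So the pieces cost at most $4\Gamma$ in total. Each lead is assigned at most twice, which adds at most $6\Gamma$.

*Step 5: inner stops.* Call a child $u$ of a terminal $v$ *rich* if at least $D/4$ exits of $v$ have an end in $T_u$. Let $\ell$ be a jumper with an end $s$. Say that $(\ell,s)$ *covers* a non-root node $u$ if $s\in T_u$ and the other end of $\ell$ lies outside the subtree of the parent of $u$.

The nodes covered by $(\ell,s)$ form a vertical path of $T$. The covering matrix is therefore a network matrix, and it is totally unimodular [15]. (Splitting a connection into two vertical paths is a standard device in tree augmentation; compare [4].) Weight $4/D$ on every pair $(\ell,s)$ covers each rich node fractionally. Hence there is a set $J$ of jumpers of cost at most $8\Gamma/D=8\,h\cdot q$ that covers all rich nodes. Buy $J$. This handles every inner stop in the set of a rich child.

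Next, rank the exits of each terminal $v$ by how high the least common ancestor of their ends lies in $T$. *Reserve* the $D/4$ highest, or all exits if there are fewer. Discard each cycle of $v$ that contains a gate of a reserved exit. At least $D/2$ cycles remain. To each inner stop of a remaining cycle in the set of a child that is not rich, assign its whole exit. This gives the required connection.

We claim that each pair $(\ell,s)$ is assigned at most once, where $s$ is the end below the terminal. Otherwise it is assigned for a terminal $v$ and for a proper ancestor $v'$ of $v$. Since $\ell$ is not reserved at $v$, there are $D/4$ exits of $v$ that rank at least as high as $\ell$. Since $\ell$ is an exit of $v'$, so is each of them. The child of $v'$ whose subtree contains $v$ is therefore rich, a contradiction. The assigned exits thus cost at most $2\Gamma$.

*Step 6: total cost.* For any remaining cycle of $v$, its leads and the links assigned to its stops serve $v$ when added to $T\cup J$. Summed over all terminals and all remaining cycles, these additions cost at most $(3+4+6+2)\Gamma=15\Gamma$. Each terminal has at least $D/2$ choices. Taking the cheapest for each terminal costs at most $30\,h\cdot q$. Together with $T$ and $J$, the total is at most $40\,h\cdot q$. We return the original tree and one serving cycle for each terminal.

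The parallel copies are needed only for the analysis. A fractional locking family is found by a multicommodity flow linear program that maximizes the sum, over $u$, of the flow between $T_u$ and $R\setminus T_u$. The analysis applies to this family once $D$ also clears its denominators. The family determines the rich nodes, and a second linear program gives $J$. Finally, each terminal buys a cheapest cycle with an acceptable transition, treating $T\cup J$ as free. This takes one shortest path computation per transition. ◇

PROOF OF PROPOSITION 1: We use induction on $|U|$, the case $U=\emptyset$ being trivial. For a node set $B$, let $\operatorname{vol}(B)$ be the sum of $h_eq_e$ over the links with both ends in $B$.

Choose an inclusionwise minimal node set $S$ that contains a terminal and has $q(\delta(S))<1$. The whole node set is a candidate, and a minimal one can be found by minimum cut computations. By minimality, $G[S]$ is connected, and

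$$q(\delta(S'))\ge1\quad\text{for every }S'\subsetneq S\text{ that contains a terminal.}\tag{8}$$

For $i\in S$, let $\operatorname{dist}(i)$ be the $h$-distance in $G[S]$ from $i$ to $U\cap S$. Put $B_t=\{i\in S:\operatorname{dist}(i)\le t\}$. Let $\rho$ be the least $t\ge0$ with $q(\delta(B_t))\le3/2$, and let $B=B_\rho$.

We first serve $U\cap S$ inside $B$. A cycle through a node of $B$ that leaves $B$ uses at least two links of $\delta(B)$. So, for $v\in U\cap S$, a cycle drawn from $\mu_v$ stays in $B$ with probability at least $1/4$. The conditional distributions are dominated by $4q$. If $B$ is split into two parts that both contain terminals, then by (8) the links between the parts have $q$-capacity at least $(2-3/2)/2=1/4$. Lemma 1, applied to $G[B]$ and $4q$, gives a connected subgraph $H_B$ that serves $U\cap S$ and costs at most $160\operatorname{vol}(B)$.

For $e\in\delta(S)$, let $i_e$ be its end in $S$. We claim that

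$$\sum_{e\in\delta(S)}q_e\operatorname{dist}(i_e)\le\operatorname{vol}(S)-\tfrac13\operatorname{vol}(B).\tag{9}$$

Let $\phi(t)$ be the $q$-capacity of the links between $B_t$ and $S\setminus B_t$. Let $\psi(t)$ be the $q$-capacity of the links $e\in\delta(S)$ with $\operatorname{dist}(i_e)>t$. Then

$$\phi(t)-\psi(t)=q(\delta(B_t))-q(\delta(S)).$$

By (8) this is nonnegative for all $t\ge0$. For $t<\rho$ it exceeds $1/2$, while $\psi(t)<1$, so $\psi(t)\le\frac23\phi(t)$. The left side of (9) is $\int_0^\infty\psi(t)\,dt$. A link $e$ inside $S$ contributes at most $h_eq_e$ to $\int_0^\infty\phi(t)\,dt$. If $e$ lies inside $B$, all of its contribution comes from $t<\rho$. This proves (9).

Now contract $S$ to one nonterminal node, and raise the cost of each $e\in\delta(S)$ by $\operatorname{dist}(i_e)$. By (9), the value of $h\cdot q$ falls by at least $\operatorname{vol}(B)/3$. For $v\in U\setminus S$, shorten each cycle of $\mu_v$ that meets $S$ by following it from $v$ in both directions until it first reaches $S$. This preserves its transition at $v$, and $q$ still dominates.

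By induction, some subgraph $H'$ of the contracted graph serves $U\setminus S$ at cost at most $480\,h\cdot q-160\operatorname{vol}(B)$. Extend each link of $H'$ in $\delta(S)$ by a shortest path in $G[S]$ to $U\cap S$. The raised costs pay for these paths. Then add $H_B$. The part of the resulting graph inside $S$ is connected, so each cycle of $H'$ lifts to a cycle with the same transitions outside $S$. All terminals are served, at cost at most $480\,h\cdot q$. ◇

### 3.3 Extracting simple cycles

We turn to Proposition 2. A uniformly random even subgraph suffices if the terminals have bounded degree. The difficulty is that the cycles of many terminals may all pass through another terminal. The next lemma lets us avoid a random sample of the nodes of high degree.

In this subsection a graph *serves* $u$ if it has a cycle through $\tau_u$. A link $e$ is *critical* for $u$ in $H$ if $H$ serves $u$ and $H-e$ does not.

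**Lemma 2** *Let $H$ serve every terminal of a nonempty set $U$. Let $W$ be a set of nodes of degree greater than $146$, and suppose that every link incident with $W$ is critical for some terminal of $U$. Let $X$ contain each node of $W$ independently with probability $1/128$. Then there is a terminal $u\in U\setminus W$ that is served by $H-X$ with probability at least $1/2$.*

PROOF: We may assume $W\ne\emptyset$. Let $E_W$ be the set of links incident with $W$. Choose a minimal set $U'\subseteq U$ such that every link of $E_W$ is critical for some member of $U'$, and put $\nu=|U'|$. By minimality,

$$\text{no two members of }U'\text{ have the same set of critical links in }E_W.\tag{10}$$

*The set $U'$ is large.* Each $\tau_u$ lies in one block of $H$. Consider a block containing the transitions of $g\ge1$ members of $U'$. Start with a cycle through one of them. Add the other prescribed links one at a time, each on an ear with distinct ends if it is not yet present. Any two links of the resulting subgraph lie on a common cycle, and its cycle space has dimension at most $2g-1$.

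The union $H_0$ of these subgraphs over all blocks serves $U'$. It has minimum degree at least two, and its cycle space has dimension at most $2\nu$. Hence the sum of $\deg_{H_0}(i)-2$ over its nodes is at most $4\nu$. By criticality, $H_0$ contains $E_W$. Therefore

$$146|W|<\sum_{w\in W}\deg_H(w)\le2|W|+4\nu,\tag{11}$$

and $\nu>36|W|$.

*Few members of $U'$ are lost.* Fix $X$, let $E_X$ be the set of links incident with $X$, and put $H'=H-E_X$. Call $u\in U'$ *lost* if $u\in W$ or $H'$ does not serve $u$. *Mark* the nodes of $W$ and the ends of the links of $E_X$. The number $M$ of marked nodes is at most $|W|+|E_X|$. We show that at most $8M$ terminals are lost.

Let $\mathcal B$ be the forest whose vertices are the nodes and the blocks of $H'$, with each block adjacent to its nodes. Bridges count as blocks. Let $\mathcal M$ consist of the marked nodes and all paths of $\mathcal B$ between them. A vertex of $\mathcal M$ is *special* if it is marked or has degree at least three in $\mathcal M$. Every leaf of $\mathcal M$ is marked, so there are at most $2M$ special vertices. They divide $\mathcal M$ into at most $2M$ paths with no special interior vertex, which we call *threads*.

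Let $u$ be lost and not special. The two links of $\tau_u$ are present in $H'$ and lie in different blocks. A cycle of $H$ through $\tau_u$ must use $E_X$. Following it from $u$ in either direction, we reach a marked node within $H'$. Thus $u$ is an interior vertex of a thread, and its two neighbors on the thread are the blocks containing the links of $\tau_u$.

Fix a thread, and let $i_1,\dots,i_g$ be the nodes of $H$ in its interior, in order. Suppose $g\ge3$. Let $Z$ be the set of nodes of $H$ in the component of $\mathcal B-\{i_1,i_g\}$ that contains $i_2$. No node of $Z\cup\{i_1,i_g\}$ is marked, since otherwise the thread would have a special interior vertex. It follows that every link of $H$ that meets $Z$ has both ends in $Z\cup\{i_1,i_g\}$ and is not in $E_W$.

Let $u=i_j$ be lost, with $1<j<g$, and let $e\in E_W$. We claim that

$$H-e\text{ serves }u\iff H-e-Z\text{ contains an }i_1\text{–}i_g\text{ path.}\tag{12}$$

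The nodes of $Z$ on the $i_1$ side of $u$ are attached to the rest of $H$ only at $u$ and $i_1$. Those on the $i_g$ side are attached only at $u$ and $i_g$. Any other nodes of $Z-u$ are attached only at $u$. A cycle through $\tau_u$ therefore runs from $u$ to $i_1$ on one side and from $u$ to $i_g$ on the other, and its remainder avoids $Z$.

Conversely, within a block, a node can be joined to any other node by a path that starts with a prescribed link at the first node. So the blocks of the thread contain an $i_1$–$i_g$ path through $\tau_u$ with its interior in $Z$. This path avoids $e$, and it closes any $i_1$–$i_g$ path of $H-e-Z$ into a cycle. This proves (12).

The right side of (12) does not depend on $j$. By (10), at most one of $i_2,\dots,i_{g-1}$ is lost. Each thread thus has at most three lost terminals in its interior. In total, at most $2M+3\cdot2M=8M$ terminals are lost.

*Averaging.* By (11), $\mathbf E|E_X|\le(2|W|+4\nu)/128$. The expected number of lost terminals is therefore at most

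$$8|W|+\frac{2|W|+4\nu}{16}\le9|W|+\frac\nu4<\frac\nu2 .$$

Some member of $U'$ is lost with probability less than $1/2$. It is not in $W$, because members of $U'\cap W$ are always lost. ◇

PROOF OF PROPOSITION 2: We maintain a shrinking graph, initially $H$, and a shrinking set $W$, initially $U$. All terminals are initially *active*, and the current graph always serves the active terminals. While some terminal is active, perform the first applicable step.

1. If a link incident with $W$ is critical for no active terminal, delete it.
2. If some $w\in W$ has degree at most $146$, remove it from $W$. We say that $w$ is *released*.
3. Otherwise, apply Lemma 2 to the active terminals, and make the resulting terminal $u$ inactive. Record the current graph as $H(u)$ and the current set $W$ as $W(u)$. Note that $u\notin W(u)$.

After the process ends, choose $X\subseteq U$ by including each terminal independently with probability $1/128$. Call $u$ *successful* if $u\in X$ and the graph $H(u)-(X\cap W(u))$ has a cycle $C_u$ through $\tau_u$. These two events are independent, because $u\notin W(u)$. So each terminal is successful with probability at least $2^{-8}$.

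Let $H^*$ be the union of the cycles $C_u$ of the successful terminals. If $v\in X$ lies on $C_u$, then $v\notin W(u)$, so $v$ was released before $H(u)$ was recorded. All links of $H^*$ at $v$ were therefore present when $v$ was released. Hence $v$ has degree at most $146$ in $H^*$.

Let $F$ be uniformly distributed in the binary cycle space of $H^*$. For a successful $u$, the set of links of $F$ at $u$ is uniformly distributed in a vector space that contains $\tau_u$. This space consists of even subsets of at most $146$ links, so its dimension is at most $145$. Thus each terminal $u$ has exactly the links of $\tau_u$ in $F$ with probability at least $2^{-153}$.

To run Step 3 in polynomial time, estimate the probabilities in Lemma 2 by independent sampling, and choose the active terminal outside $W$ with the largest estimate. With polynomially many samples, with probability at least $3/4$ every chosen terminal has true probability at least $1/3$. This replaces the factor $1/2$ by $1/4$ and gives $\gamma=2^{-154}$. ◇

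## 4. Worst-case networks

The logarithm in Theorem 3 arises from integrating over the scale $t$ of the traffic at a node. In the following networks there are $L$ such scales, and they compete for the same links.

PROOF OF THEOREM 2: Take two complete binary trees of depth $L$, an *upper* tree and its mirror image, the *lower* tree. Join each upper leaf to its image by a path of $L$ links, called a *rung*. The graph is series–parallel, has maximum degree three, and has $(L+3)2^L-2$ nodes. Leaves have height $0$.

For every upper node $v$ of height $j\ge1$, create a commodity of demand $2^{j-1}$ from its left child $a_v$ to its right child $b_v$. There are $2^{L-j}$ such nodes for each $j$, so the total demand is $L2^{L-1}$.

Give every rung link capacity $1$. Give a link between heights $j$ and $j-1$ capacity $2^j$ in the upper tree and $2^{j-1}$ in the lower tree. Then $y(E)=4L2^L$.

(i) Route the commodity of $v$ along $a_v,v,b_v$. This uses half the capacity of each upper link. A single failure disrupts at most one commodity that must still be carried, say that of a node $v$ of height $j$. Send one unit of it from $a_v$ down to each of the $2^{j-1}$ leaves below $a_v$. Continue across the rungs to the image of $v$, and return symmetrically through the leaves below $b_v$. This adds at most $1$ on a rung link and at most $2^{i-1}$ on a link between heights $i$ and $i-1$. So it fits within $y$.

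(ii) Keep the same routing. Match the leaves in the left half of the upper tree with those in the right half. Each matched pair determines a cycle through its two rungs and both roots. Install one unit of slack on each orientation of each such cycle. Every rung arc receives slack $1$, and every arc between heights $j$ and $j-1$ receives slack $2^{j-1}$. Hence (2) and (4) hold.

(iii) Let $(x,z,y')$ be any segment-protected design. For a path or cycle $Q$, let $\sigma(Q)$ be the number of rungs it traverses. Every $a_v$–$b_v$ path other than $a_v,v,b_v$ has $\sigma\ge1$.

When $v$ fails, the flow on $a_v,v,b_v$ must be carried from $a_v$ to $b_v$ by cycles containing both nodes. A directed cycle $c$ can carry at most $z_c$ of this flow, since it has only one arc leaving $a_v$.

We claim that a cycle $c$ contains both children of at most $\sigma(c)$ upper nodes. Its part in the upper tree consists of $\sigma(c)/2$ node-disjoint paths between leaves. Each of these has a unique highest node, its *top*. Suppose that $c$ contains $a_v$ and $b_v$, and that neither is a top. Then $c$ uses both $[a_vv]$ and $[b_vv]$, so $v$ is a top. Thus $v$ is always a top or the parent of a top, which proves the claim.

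Let $Y$ be the sum, over the rungs, of the least capacity $y'_e$ on the rung. Summing over all commodities, and applying (4) in both directions on each rung, we obtain

$$L2^{L-1}\le\sum_P\sigma(P)\,x_P+\sum_c\sigma(c)\,z_c\le2Y.$$

Each rung has $L$ links, so

$$y'(E)\ge LY\ge L^22^{L-2}=\frac L{16}\,y(E).$$

Finally, $\log_2n\le2L$ for $L\ge3$. ◇

## 5. Conclusions and research directions

For single node and link failures, simple p-cycles with fractional slacks need $\Theta(\log n)$ times the capacity of global restoration in the worst case. The upper bound is achieved by adding constraints (3) to the routing of flows and slacks. Chords, longer protected segments, and joint optimization of the no-failure routing may all save capacity on particular networks. By Theorem 2, none of them changes the order of the worst case.

Several questions remain. Most of the constant in Theorem 1 comes from Proposition 2, and we expect that a moderate value of $\gamma$ is possible there. The proof of Theorem 2 relies on cycles being simple, so it does not settle the price of node protection by closed walks that revisit nodes. Theorem 1 gives fractional slacks and no bound on cycle lengths. It would be useful to know what integer slacks or length limits cost under node failures.

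## References

[1] Carr, R. and Vempala, S. (2002). Randomized metarounding. *Random Structures and Algorithms*, 20:343–352.

[2] Chekuri, C., Gupta, A., Kumar, A., Naor, J., and Raz, D. (2005). Building edge-failure resilient networks. *Algorithmica*, 43:17–41.

[3] Frank, A., Karzanov, A. V., and Sebő, A. (1997). On integer multiflow maximization. *SIAM Journal on Discrete Mathematics*, 10:158–170.

[4] Frederickson, G. N. and JáJá, J. (1981). Approximation algorithms for several graph augmentation problems. *SIAM Journal on Computing*, 10:270–283.

[5] Goemans, M. X. and Williamson, D. P. (1995). A general approximation technique for constrained forest problems. *SIAM Journal on Computing*, 24:296–317.

[6] Grötschel, M., Lovász, L., and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer, Berlin.

[7] Grover, W. D. and Stamatelakis, D. (1998). Cycle-oriented distributed preconfiguration: ring-like speed with mesh-like capacity for self-planning network restoration. *Proceedings of IEEE International Conference on Communications*, 537–543.

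[8] Ibaraki, T., Karzanov, A. V., and Nagamochi, H. (1998). A fast algorithm for finding a maximum free multiflow in an inner Eulerian network and some generalizations. *Combinatorica*, 18:61–83.

[9] Jaumard, B., Li, H., and Rocha, C. (2012). Design of efficient node p-cycles in WDM mesh networks. *Les Cahiers du GERAD*, G-2012-31.

[10] Karzanov, A. V. and Lomonosov, M. V. (1978). Systems of flows in undirected networks (in Russian). In Larichev, O. I., editor, *Mathematical Programming*, pages 59–66. Institute for System Studies, Moscow.

[11] Kodian, A. and Grover, W. D. (2005). Failure-independent path-protecting p-cycles: efficient and simple fully preconnected optical-path protection. *Journal of Lightwave Technology*, 23:3241–3259.

[12] Onguetou, D. P. (2011). *p-Cycles: New Solutions for Node Protection, Transparency, and Large Scale Network Design*. PhD thesis, University of Alberta.

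[13] Parter, M. and Yogev, E. (2019). Distributed algorithms made secure: a graph theoretic approach. *Proceedings of the 30th ACM–SIAM Symposium on Discrete Algorithms*.

[14] Rajan, D. and Atamtürk, A. (2003). Survivable network design: routing of flows and slacks. In Anandalingam, G. and Raghavan, S., editors, *Telecommunications Network Design and Management*, chapter 4. Kluwer Academic Publishers.

[15] Schrijver, A. (1986). *Theory of Linear and Integer Programming*. Wiley, Chichester.

[16] Seymour, P. D. (1979). Sums of circuits. In Bondy, J. A. and Murty, U. S. R., editors, *Graph Theory and Related Topics*, pages 341–355. Academic Press, New York.

[17] Shen, G. and Grover, W. D. (2003). Extending the p-cycle concept to path segment protection for span and node failure recovery. *IEEE Journal on Selected Areas in Communications*, 21:1306–1319.

[18] Stamatelakis, D. and Grover, W. D. (2000). IP layer restoration and network planning based on virtual protection cycles. *IEEE Journal on Selected Areas in Communications*, 18:1938–1949.
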